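# On the integrality of the budgeted minimum $s$–$t$ cut relaxation for a given objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the budgeted minimum $s$–$t$ cut problem, one of $k$ nonnegative arc cost functions is minimized over the $s$–$t$ cuts that respect budgets on the other $k-1$. Aissi and Mahjoub characterized when the minimal optimal basic solutions of the linear relaxation are integral for all objectives at once. Their condition is itself phrased in terms of basic solutions and is NP-hard to test. For every $k$ and each individual objective, we describe the fractional minimal optimal basic solutions by a chain of at most $k$ cuts, connectivity conditions and a small linear system. Our main results concern one budget and an objective that is positive on every arc. In this case we classify the instances whose optimal basic solutions are all integral, and we recognize them in polynomial time. The proof classifies the hyperplanes that cut an arbitrary order polytope without creating a vertex. Detecting a fractional minimal optimal basic solution is NP-complete if zero objective costs are allowed or if $k$ is part of the input.

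**Keywords** Minimum $s$–$t$ cut · Budget constraints · Integral polyhedra · Order polytopes

**Mathematics Subject Classification** 90C27 · 90C57 · 52B12

## 1 Introduction

Let $G=(V,A)$ be a digraph with terminals $s$ and $t$, let $c^1,\dots,c^k:A\to\mathbb Z_+$ be cost functions, and let $b_1,\dots,b_{k-1}$ be rational bounds. An *$s$–$t$ cut* is a node set $C$ with $s\in C$ and $t\notin C$. We write $c^h(C)$ for the total $c^h$-cost of the arcs leaving $C$. The *budgeted minimum $s$–$t$ cut problem* (BMCP) asks to minimize $c^k(C)$ subject to $c^h(C)\le b_h$ for all $h<k$.

The problem models the containment of damage and the search for small communities in networks [7]. It is strongly NP-hard already for $k=2$ [10]. It is therefore natural to ask when its linear relaxation is certain to return a cut.

### 1.1 Related work

Aissi and Mahjoub [1] call a solution of the relaxation *minimal* if its arc variables cannot be decreased. They call a family of at most $k$ nested cuts *FRACTIONAL* if it contains an infeasible cut and some convex combination of its members is a minimal basic solution. As in their proof, we take this combination to be nonintegral. Their main theorem says that fractional minimal optimal basic solutions are absent exactly when there is no FRACTIONAL family. The objective is chosen in the course of the proof, so the theorem and its corollary for positive objectives concern all objectives at once. They also prove that detecting a FRACTIONAL family is NP-hard for $k=2$.

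Without budgets, the vertices and edges of $s$–$t$ cut polyhedra were studied by Garg and Vazirani [6] and by Skutella and Weber [13]. Picard and Queyranne [12] represented the minimum cuts as the ideals of a poset, which connects the subject with order polytopes [14]. Pegel [11] studied the faces of order polyhedra intersected with affine subspaces. Aprile et al. [2] studied integer optimization over related systems with few extra rows and bounded subdeterminants.

The closest work on the polyhedral side is that of Hibi and Li [8]. They call a hyperplane *separating* if it meets the interior of a polytope and creates no new vertex. They classify these hyperplanes for the cube and treat the order polytopes of disjoint chains. They obtain partial results for binary trees and zigzags, and note that general posets can be very difficult. For arbitrary linear systems, recognizing integrality is coNP-complete [4, 9].

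### 1.2 Our contributions

We strengthen the theorem of [1] in three steps.

1. For every $k$ and every given nonnegative objective, we describe all fractional minimal optimal basic solutions (Theorem 1). The requirement of being minimal and basic is replaced by explicit conditions on the cuts. The theorem of [1] follows by taking the zero objective.
2. For $k=2$ and a positive objective, we classify the instances in which every optimal basic solution is integral (Theorem 2). Apart from a trivial range of budgets, there are three cases. The proof classifies the separating hyperplanes of the order polytope of every finite poset (Proposition 1).
3. Under the same hypotheses, we decide in polynomial time whether a fractional optimal basic solution exists (Theorem 3).

The last problem becomes NP-complete if the objective may have zero entries, or if $k$ is part of the input (Theorem 4). We do not determine its complexity for a positive objective and fixed $k\ge3$.

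### 1.3 Organization

Section 2 treats an arbitrary number of budgets. Section 3 contains the classification for one budget, and Section 4 the complexity results.

## 2 Structural properties of the linear relaxation

We use the relaxation of [1]:

$$
\begin{aligned}
\min\quad & c^k d\\
& d_{uv}\ge p_u-p_v,\quad d_{uv}\ge0 &&\text{for all }(u,v)\in A,\\
& p_s=1,\quad p_t=0,\\
& c^h d\le b_h &&\text{for }h=1,\dots,k-1.
\end{aligned}\tag{1}
$$

Let $P(G,c,b)$ be its feasible set, and let $P(G)$ be the polyhedron obtained by dropping the budget constraints. The incidence vector $\chi^C$ of a cut $C$ is the pair $(d,p)$ in which $p$ indicates $C$ and $d$ indicates the arcs leaving $C$. Paths are directed and simple. A node set is *connected* if it induces a connected subgraph when directions are ignored.

**Assumption 1.** Every node is reachable from $s$ and can reach $t$, and $P(G,c,b)\neq\emptyset$.

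**Definition 1** ([1]). A solution $(d,p)$ is *minimal* if no solution $(d',p')$ has $d'\le d$ and $d'\ne d$.

The existence of a FRACTIONAL family does not decide what happens for a given objective.

**Example 1.** Let $G$ be the path $s,v,t$, with $c^1=(0,2)$ and $b_1=1$. The cuts $\{s\}$ and $\{s,v\}$ form a FRACTIONAL family. For $c^2=(2,1)$, the unique optimum is the midpoint of their incidence vectors. For $c^2=(1,2)$, it is the cut $\{s\}$.

Fix any optimal dual multipliers $\lambda_1,\dots,\lambda_{k-1}\ge0$ of the budget constraints. Put $\hat c=c^k+\sum_{h<k}\lambda_hc^h$, and let $\mathcal M$ be the family of minimum $s$–$t$ cuts for $\hat c$. By duality and the max-flow min-cut theorem, a point $(d,p)\in P(G,c,b)$ is optimal if and only if

$$
\hat c\,d=\min_C\hat c(C),\qquad\text{and}\qquad c^hd=b_h\ \text{ whenever }\lambda_h>0.\tag{2}
$$

**Definition 2.** A chain $C_0\subsetneq C_1\subsetneq\dots\subsetneq C_r$ of $s$–$t$ cuts, with $1\le r\le k-1$, is *critical* if the following hold.

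- **(C1)** Every $C_i$ belongs to $\mathcal M$.
- **(C2)** Every set $C_i\setminus C_{i-1}$ is connected.
- **(C3)** Every arc that leaves one of the cuts lies on an $s$–$t$ path that enters none of them.
- **(C4)** For some set $H$ of $r$ budgets, the system
$$\sum_{i=0}^r\alpha_i=1,\qquad\sum_{i=0}^r\alpha_ic^h(C_i)=b_h\quad(h\in H)$$
has a unique solution $\alpha$. This solution is nonnegative and nonintegral. It satisfies $\sum_i\alpha_ic^h(C_i)\le b_h$ for all $h<k$, with equality when $\lambda_h>0$.

**Theorem 1.** *For every $k$ and all nonnegative $c^1,\dots,c^k$, the fractional minimal optimal basic solutions of (1) are exactly the points $\sum_i\alpha_i\chi^{C_i}$, where $C_0,\dots,C_r$ is a critical chain and $\alpha$ is as in (C4). In particular, all minimal optimal basic solutions are integral if and only if there is no critical chain.*

The decomposition into nested cuts is that of [1, Lemma 8], and the rank argument is of a standard kind (compare [11]). We also need an exact test for minimality, which sharpens Lemmas 2 and 5 of [1].

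**Lemma 1.** *A solution $(d,p)$ of $P(G,c,b)$, or of $P(G)$, is minimal if and only if every arc with $d_{uv}>0$ lies on an $s$–$t$ path of $d$-length $1$. In that case $p$ is nonincreasing along these paths, $0\le p\le1$, and $d_{uv}=\max\{p_u-p_v,0\}$ for all arcs.*

*Proof.* Every $s$–$t$ path has length at least $1$, with equality exactly when $d_{uv}=p_u-p_v$ on all its arcs. Hence the condition implies minimality.

If the condition fails for an arc, decrease its value slightly, keeping all $s$–$t$ paths of length at least $1$. Then set $p_v=\min\{1,\operatorname{dist}(v,t)\}$ for the new lengths. This gives a solution with smaller $d$.

Now suppose the condition holds. An arc with $d_{uv}>0$ has $d_{uv}=p_u-p_v$, and both potentials lie in $[0,1]$. An arc with $d_{uv}=0$ has $p_u\le p_v$. If $\{v:p_v>1\}$ were nonempty, some arc would leave it by Assumption 1. That arc would have positive value, a contradiction. The set $\{v:p_v<0\}$ is empty for the symmetric reason. ∎

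*Proof of Theorem 1.* The *layers* of a chain are $K_0=C_0$, the sets $K_i=C_i\setminus C_{i-1}$ for $1\le i\le r$, and $K_{r+1}=V\setminus C_r$. An arc from $K_i$ to $K_j$ is *forward*, *inner* or *backward* according as $i<j$, $i=j$ or $i>j$. Every $\chi^{C_i}$ satisfies

$$
\begin{aligned}
d_{uv}&=p_u-p_v&&\text{on forward and inner arcs},\\
d_{uv}&=0&&\text{on backward and inner arcs}.
\end{aligned}\tag{3}
$$

Conversely, suppose that $(d,p)$ satisfies (3) and that $p$ has a constant value $\theta_i$ on each $K_i$, with $\theta_0=1$ and $\theta_{r+1}=0$. Then

$$
(d,p)=\sum_{i=0}^r(\theta_i-\theta_{i+1})\chi^{C_i}.\tag{4}
$$

Let $(d,p)$ be a fractional minimal optimal basic solution. By Lemma 1, $p$ lies in $[0,1]^V$ and is not integral. Split each set $\{v:p_v=\theta\}$ with $0<\theta<1$ into its connected components. List all these components as $K_1,\dots,K_r$, with potentials $\theta_1\ge\dots\ge\theta_r$. Put $C_0=\{v:p_v=1\}$ and $C_i=C_{i-1}\cup K_i$, so that (C2) holds.

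The potential strictly decreases along forward arcs and strictly increases along backward arcs. Lemma 1 therefore gives (C3) and (3). Hence (4) holds, with coefficients $\alpha_i=\theta_i-\theta_{i+1}\ge0$ and $0<\alpha_0,\alpha_r<1$.

By (2), $C_i\in\mathcal M$ whenever $\alpha_i>0$. If $\alpha_i=0$, let $j<i<l$ be the nearest indices with positive coefficients. No arc joins $C_i\setminus C_j$ and $C_l\setminus C_i$, so

$$\hat c(C_i)+\hat c\big(C_j\cup(C_l\setminus C_i)\big)=\hat c(C_j)+\hat c(C_l).$$

Thus $C_i\in\mathcal M$ as well, which proves (C1).

Suppose that some $\varepsilon\ne0$ satisfies $\sum_i\varepsilon_i=0$ and $\sum_i\varepsilon_ic^h(C_i)=0$ for every tight budget $h$. The tight arc constraints are exactly those in (3). So $(d,p)$ can be moved slightly in both of the nonzero directions $\pm\sum_i\varepsilon_i\chi^{C_i}$, which is impossible for a basic solution. Hence the all-ones row and the rows of the tight budgets have rank $r+1$. Extending the all-ones row to a basis gives $H$, and (C4) follows.

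For the converse, take a critical chain and put $(d,p)=\sum_i\alpha_i\chi^{C_i}$. This point is feasible and fractional, and it is optimal by (2). A path as in (C3) leaves each cut exactly once, so it has length $1$. By Lemma 1, the point is minimal.

The layer $K_0$ is connected. Indeed, every node of $C_0$ can reach, inside $C_0$, the tail of an arc leaving $C_0$. By (C3), this tail is reachable from $s$ inside $C_0$. Symmetrically, $K_{r+1}$ is connected.

Suppose that $(d,p)$ is the midpoint of two solutions. Both satisfy (3) and meet the budgets in $H$ with equality. Since all layers are connected, their potentials are constant on layers, so both have the form (4). By uniqueness in (C4), both equal $(d,p)$. Hence $(d,p)$ is basic. ∎

For $c^k=0$ and $\lambda=0$, Theorem 1 lists all fractional minimal basic solutions. A critical chain contains an infeasible cut, because a fractional vertex is not a convex combination of feasible integral points. So every critical chain is FRACTIONAL, and we recover the main theorem of [1].

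## 3 The case of a single budget

In this section $k=2$ and $c^2_{uv}>0$ for every arc, so every optimal solution is minimal. Write $b=b_1$.

Let $b^-$ and $b^+$ be the least and the greatest value of $c^1$ on $\mathcal M$. If $b^-<b^+$, let $g$ be the greatest common divisor of the numbers $c^1(C)-b^-$ for $C\in\mathcal M$.

**Definition 3.** A *step* is a pair $C\subsetneq C'$ of cuts of $\mathcal M$ such that $C'\setminus C$ is connected. The two cuts are its *ends*. The step is *heavy* if $|c^1(C')-c^1(C)|\ge2g$.

We can now state the main result.

**Theorem 2.** *Let $k=2$ and let $c^2$ be positive. If $b\notin(b^-,b^+)$, every optimal basic solution of (1) is integral. If $b^-<b<b^+$, every optimal basic solution is integral if and only if $b-b^-$ is a multiple of $g$ and at least one of the following holds.*

- **(a)** *$b=b^-+g$, and no heavy step has an end of $c^1$-cost $b^-$.*
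- **(b)** *$b=b^+-g$, and no heavy step has an end of $c^1$-cost $b^+$.*
- **(c)** *For each heavy step $C\subsetneq C'$, either all cuts of $\mathcal M$ disjoint from $C'\setminus C$ have $c^1$-cost $b$, or all cuts of $\mathcal M$ containing $C'\setminus C$ have $c^1$-cost $b$.*

The substance of the theorem is the necessity of these conditions. For instance, let $b^-+g<b<b^+-g$. Then one heavy step with no end of cost $b$ forces a fractional optimal basic solution, even if both its ends are far below the budget or far above it.

We first translate the problem to a finite poset $\Pi$. For $K\subseteq\Pi$, let ${\downarrow}K$ and ${\uparrow}K$ be its downward and upward closures. An *ideal* is a downward closed set. A set $K$ is *convex* if $K={\downarrow}K\cap{\uparrow}K$. Connectivity and components refer to the comparability graph.

A *block* is a nonempty connected convex set. A *step* of $\Pi$ is a pair of ideals $I\subsetneq J$ such that $J\setminus I$ is a block. The order polytope is

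$$O(\Pi)=\{x\in[0,1]^\Pi:\ x_u\ge x_v\text{ whenever }u\le v\}.$$

Its vertices are the incidence vectors of the ideals [14], and its edges correspond to the steps [8, Lemma 2.2]. The next lemma is a polyhedral form of the construction of Picard and Queyranne [12].

**Lemma 2.** *One can compute in polynomial time a poset $\Pi$ and an affine bijection, with integer coefficients, from $O(\Pi)$ onto the set $F$ of minimizers of $\hat c\,d$ over $P(G)$. It matches the ideals with the cuts of $\mathcal M$, and the steps of $\Pi$ with those of $\mathcal M$. Moreover, (1) has a fractional optimal basic solution if and only if $b$ lies strictly between the $c^1$-costs of the ends of some step.*

*Proof.* Let $\varphi$ be a maximum flow for the capacities $\hat c$, of value $|\varphi|$. For $(d,p)\in P(G)$,

$$\hat c\,d-|\varphi|=\sum_{(u,v)\in A}(\hat c_{uv}-\varphi_{uv})d_{uv}+\sum_{(u,v)\in A}\varphi_{uv}(d_{uv}-p_u+p_v).$$

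So $F$ is given by $d_{uv}=0$ when $\varphi_{uv}<\hat c_{uv}$, and $d_{uv}=p_u-p_v$ when $\varphi_{uv}>0$. As $\hat c>0$, at least one of these equations applies to every arc. Thus $d$ is a linear function of $p$ on $F$. The constraints on $p$ say that $p_u\le p_v$ for every arc $(u,v)$ of the residual graph. The points of $F$ are minimal, so $0\le p\le1$ by Lemma 1.

In the residual graph, let $V_s$ be the set of nodes reachable from $s$, and $V_t$ the set of nodes that can reach $t$. On $F$ we have $p=1$ on $V_s$ and $p=0$ on $V_t$. Let $\Pi$ consist of the remaining strong components, with $u\le v$ if $u$ is reachable from $v$. This identifies $F$ with $O(\Pi)$, and $\mathcal M$ with the ideals.

An arc of $G$ between two members of $\Pi$ makes them comparable. Conversely, a residual path between two members of a convex set stays in that set. So the two notions of step agree.

By (2), the optimal set is $F\cap\{c^1d\le b\}$ or $F\cap\{c^1d=b\}$. In both cases, its vertices that are not vertices of $F$ are the points where the hyperplane $c^1d=b$ crosses an edge with ends strictly on opposite sides. These points are fractional. ∎

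Suppose $b^-<b^+$. On $F$ we can write $c^1d=c^1(V_s)+g\sum_vw(v)x_v$. Each coefficient $g\,w(v)$ is the difference of the costs of the ideals ${\downarrow}v$ and ${\downarrow}v\setminus\{v\}$. Each difference of costs is in turn a signed sum of coefficients. Hence the $w(v)$ are integers with greatest common divisor $1$. The budget $b$ becomes $\beta=(b-c^1(V_s))/g$.

From now on, $(\Pi,w)$ is any finite poset with integer weights of greatest common divisor $1$. Let $\mu$ and $\nu$ be the least and the greatest weight of an ideal. A block $K$, or a step with difference $K$, is *heavy* if $|w(K)|\ge2$.

A step *straddles* a real number $\beta$ if $\beta$ lies strictly between the weights of its ends. We call $\beta$ *clean* if no step straddles it. Given $\beta$, put $f(I)=w(I)-\beta$, and call an ideal $I$ *positive* or *negative* according to the sign of $f(I)$. An ideal *avoids* $K$ if it is disjoint from $K$.

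Two facts follow directly from the definitions.

- **(F1)** Let $K$ be a block. If an ideal $Y$ avoids $K$, then $Y\subsetneq Y\cup{\downarrow}K$ is a step and $(Y\cup{\downarrow}K)\setminus K$ is an ideal. If an ideal $Z$ contains $K$, then $Z\setminus{\uparrow}K\subsetneq Z$ is a step and $(Z\setminus{\uparrow}K)\cup K$ is an ideal. In particular, every block is the difference of some step.
- **(F2)** For ideals $I$ and $J$, no element of $I\setminus J$ is comparable with an element of $J\setminus I$. The components of the symmetric difference $I\triangle J$ are blocks. *Switching* any of them, that is, taking the symmetric difference of $I$ with their union, gives an ideal.

The *gain* of a component of $I\triangle J$ is the change in $w(I)$ when it is switched.

We also use two symmetries, both of which preserve cleanness.

- *Negation* replaces $(w,\beta)$ by $(-w,-\beta)$.
- *Reversal* reverses the order, complements the ideals, and replaces $(w,\beta)$ by $(-w,\beta-w(\Pi))$. It preserves the values of $f$, negates the weights of blocks, and exchanges "contains" with "avoids".

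**Lemma 3.** *Let $\beta\in(\mu,\nu)$ be clean. Then $\beta$ is an integer. If $I$ is negative and $J$ is positive, every component of $I\triangle J$ has weight $-1$, $0$ or $1$.*

*Proof.* The first claim is the cube case, due to Hibi and Li [8, Section 1].

**Claim 1.** *The components of $I\triangle J$ of nonzero weight have a common absolute weight $a=a(I,J)$, and $f(I)$ and $f(J)$ are multiples of $a$. Moreover, there are ideals $I',J'$ with $f(I')=-a$ and $f(J')=a$ such that $I'\triangle J'$ consists of two components, each of gain $a$.*

Let $a_1,\dots,a_m$ be the nonzero absolute weights. Start from the ideal obtained from $I$ by switching the components of negative gain. Switching a set $S\subseteq\{1,\dots,m\}$ from there gives the value $\sum_{i\in S}a_i-\gamma$ of $f$, where $0<\gamma<\sum_ia_i$.

Switch the components one at a time. By cleanness, we meet a nonempty proper set $S$ of value $0$. Let $i\in S$ and $j\notin S$. The set $S-i+j$ forms a step with $S-i$, which is negative, and with $S+j$, which is positive. Its value is therefore $0$, so $a_i=a_j$. Hence all the $a_i$ are equal, and $\gamma$ is a multiple of their common value. The sets $S-i$ and $S+j$ give $I'$ and $J'$. This proves Claim 1.

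Let $\varepsilon$ be the least nonzero value of $|f|$. By negation, assume that it is attained at a negative ideal $I_1$. For every positive $J$, the number $a(I_1,J)$ divides $\varepsilon$ and is a value of $f$, so it equals $\varepsilon$. Thus $\varepsilon$ is also attained at a positive ideal, and all positive values are multiples of $\varepsilon$. By symmetry, so are all negative values.

It follows that $\varepsilon$ is a positive integer dividing every $w(v)$. Hence $\varepsilon=1$, we have $f(I_1)=-1$, and $\beta=-f(\emptyset)$ is an integer.

Suppose now that $a=a(I,J)\ge2$ for some pair. By Claim 1, we may take $f(I)=-a$ and $f(J)=a$, with $I\triangle J$ consisting of two components $K$ and $L$ of gain $a$. Choose such a pair with $|I\triangle J|$ minimum.

**Claim 2.** *$K$ and $L$ are singletons.*

Suppose $|K|\ge2$. Remove a minimal element of $K$ and take one component of the remainder. This component is upward closed in $K$, and its complement in $K$ is connected. So $K$ splits into blocks $K_1$ and $K_2$ such that $I\triangle K_1$ and $I\triangle K_1\triangle L=J\triangle K_2$ are ideals.

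Let $\gamma$ be the gain of $K_1$. Consecutive ideals in the sequence

$$I,\qquad I\triangle K_1,\qquad J\triangle K_2,\qquad J$$

form steps, and their values are $-a$, $\gamma-a$, $\gamma$ and $a$. Cleanness forces $\gamma\in\{0,a\}$. If $\gamma=0$, replace $I$ by $I\triangle K_1$. If $\gamma=a$, replace $J$ by $J\triangle K_2$. Either way the choice of the pair is contradicted. The same argument applies to $L$, which proves Claim 2.

Write $I\triangle J=\{u,v\}$. Since $a(I_1,J)=1$, at least $a+1\ge3$ components of $I_1\triangle J$ lower $f(J)$ by one when switched. One of them, say $M$, contains neither $u$ nor $v$.

The ideal $J'=J\triangle M$ has value $a-1>0$. The integer $a(I,J')$ divides both $a$ and $a-1$, so it is $1$. As $f(J')-f(I)=2a-1\ge3$, the set $I\triangle J'=\{u\}\cup\{v\}\cup M$ has at least three components. Then $\{u\}$ is one of them, so $a=|w(u)|=1$, a contradiction. ∎

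**Lemma 4.** *Let $\beta$ be clean. If a block $K$ is avoided by a negative ideal $Y$ and contained in a positive ideal $Z$, then $w(K)\le1$.*

*Proof.* Assume $w(K)>0$. By (F1) and cleanness, $f(Y\cup{\downarrow}K)\le0$ and $f(Z\setminus{\uparrow}K)\ge0$. So $I=(Y\cup{\downarrow}K)\setminus K$ is negative, and $J=(Z\setminus{\uparrow}K)\cup K$ is positive. Both ideals contain ${\downarrow}K\setminus K$ and avoid ${\uparrow}K\setminus K$. Hence $K$ is a component of $I\triangle J$, and Lemma 3 applies. ∎

Since $w(I\cup J)+w(I\cap J)=w(I)+w(J)$, the ideals of weight $\mu$ are closed under union. Let $X$ be the largest of them. The next lemma turns any heavy block of positive weight into a heavy step that starts within one step of $X$.

**Lemma 5.** *Let $K$ be a block with $w(K)\ge2$. There is a block $K'\subseteq{\downarrow}K$ with $w(K')\ge2$ such that:*

1. *$K'\cap X$ is empty or is a connected subset of $K$;*
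2. *the ideal $X'=X\setminus{\uparrow}K'$ equals $X$ or forms a step with $X$, and $X'\subsetneq X'\cup K'$ is a step.*

*Proof.* Put $D={\downarrow}K\setminus K$, which is an ideal, and $B=K\cup(D\setminus X)$. The set $B$ is connected. It is also the difference of the ideals ${\downarrow}K$ and $D\cap X$, so it is a block. Moreover,

$$w(B)=w(K)+w(X\cup D)-w(X)\ge2.$$

If $B\cap X=\emptyset$, take $K'=B$.

Otherwise, let $L_1,\dots,L_r$ be the components of $B\cap X=K\cap X$. Let $M_1,\dots,M_q$ be the components of $B\setminus X={\downarrow}K\setminus X$. Each $X\cup M_j$ is an ideal properly containing $X$, so $w(M_j)\ge1$.

Join $L_i$ to $M_j$ if they contain comparable elements. The resulting bipartite graph is connected, because $B$ is. So the degrees $e_j$ of the sets $M_j$ satisfy $e_j\ge1$ and $\sum_je_j\ge r+q-1$. Let $K_i$ be the union of $L_i$ and its neighbours. Then

$$\sum_{i=1}^rw(K_i)=w(B)+\sum_{j=1}^q(e_j-1)w(M_j)\ge2+(r-1)=r+1.$$

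Hence some $K_i$ has weight at least $2$, and we take $K'=K_i$.

This set is connected. To check convexity, let $x<y<z$ with $x,z\in K_i$, so that $y\in B$. If $y\in X$, then $x\in L_i$, and so $y\in L_i$. If $y\notin X$, then $y$ and $z$ lie in the same $M_j$.

In both cases, assertion 1 holds and ${\downarrow}K'\setminus K'\subseteq X$. By convexity, ${\downarrow}K'\setminus K'$ is disjoint from ${\uparrow}K'$. It is therefore contained in $X'$, so $X'\cup K'$ is an ideal. Finally, $X\setminus X'=X\cap{\uparrow}(K'\cap X)$ is empty or connected by assertion 1. ∎

**Proposition 1.** *A number $\beta\in(\mu,\nu)$ is clean if and only if it is an integer and at least one of the following holds.*

- **(a)** *$\beta=\mu+1$, and no heavy step has an end of weight $\mu$.*
- **(b)** *$\beta=\nu-1$, and no heavy step has an end of weight $\nu$.*
- **(c)** *For each heavy block $K$, either all ideals avoiding $K$ have weight $\beta$, or all ideals containing $K$ have weight $\beta$.*

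*Proof.* A step that straddles an integer $\beta$ is heavy, and neither of its ends has weight $\beta$. If $\beta=\mu+1$, one end has weight $\mu$. If $\beta=\nu-1$, one end has weight $\nu$. So each of the three conditions is sufficient.

Conversely, let $\beta$ be clean. It is an integer by Lemma 3. If $\beta=\mu+1$, then (a) holds, and if $\beta=\nu-1$, then (b) holds. Assume therefore that $\mu+2\le\beta\le\nu-2$, and that (c) fails for a heavy block $K$. Then $f$ is nonzero on some ideal avoiding $K$ and on some ideal containing $K$. These hypotheses are invariant under both symmetries.

By negation, assume $w(K)\ge2$. In a step with difference $K$, the larger ideal is positive or the smaller one is negative. Negation followed by reversal exchanges these two cases and preserves $w(K)$. So we may assume that a positive ideal $Z$ contains $K$.

Let $Y$ be an ideal avoiding $K$ with $f(Y)\ne0$. By Lemma 4, $Y$ is positive. Take $K'$ from Lemma 5, and note that $K'\subseteq{\downarrow}K\subseteq Z$. We show that a negative ideal avoids $K'$, which contradicts Lemma 4.

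If $K'\cap X=\emptyset$, the ideal $X$ will do. Otherwise, $K'\cap X$ is a connected subset of $K$, and hence of $X\setminus Y$. It lies in a single component $N$ of $X\triangle Y$. By Lemma 3,

$$w(X\setminus N)\le\mu+1<\beta.$$

So $X\setminus N$ is a negative ideal avoiding $K'$. ∎

*Proof of Theorem 2.* By Lemma 2, there is no fractional optimal basic solution when $b\notin(b^-,b^+)$. For $b^-<b<b^+$, there is none exactly when $\beta=(b-c^1(V_s))/g$ is clean. The number $\beta$ is an integer exactly when $b-b^-$ is a multiple of $g$. Conditions (a)–(c) of Proposition 1 translate into those of the theorem. ∎

A separating hyperplane of $O(\Pi)$ is spanned by vertices of $O(\Pi)$, so it has an equation $wx=\beta$ with coprime integer coefficients. Proposition 1 thus classifies these hyperplanes for every finite poset.

We next show that a single heavy step rules out almost all budgets.

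**Lemma 6.** *Suppose that $\Pi$ has a heavy block, and that $\beta_1<\beta_2$ are clean numbers in $(\mu,\nu)$. Then $\beta_1=\mu+1$ and $\beta_2=\nu-1$.*

*Proof.* Both numbers are integers by Lemma 3. Let $K$ be any block with $w(K)\ge2$, and take $K'$ and $X'$ from Lemma 5. Since $\beta_1$ is clean, $w(X')\le\beta_1<\beta_2$. By Lemma 4 applied to $\beta_2$, every ideal containing $K'$ has weight at most $\beta_2$. This includes every ideal containing $K$.

So both ends of a step with difference $K$ have weight at most $\beta_2$. By reversal, the same holds when $w(K)\le-2$. By negation, both ends of every heavy step also have weight at least $\beta_1$.

By reversal, we may assume that a block $K$ with $w(K)\ge2$ exists. No heavy step has $X$ as an end, so $w(X')\le\mu+1$. But $X'$ is an end of the heavy step $X'\subsetneq X'\cup K'$, so $w(X')\ge\beta_1$. Hence $\beta_1=\mu+1$. Negation gives $\beta_2=\nu-1$. ∎

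**Corollary 1.** *Let $k=2$, let $c^2$ be positive, and suppose $b^-<b^+$. Consider the budgets $b\in(b^-,b^+)$ for which every optimal basic solution is integral. If there is no heavy step, these are all the members of $b^-+g\mathbb Z$ in the interval. Otherwise there are at most two, and if there are two, they are $b^-+g$ and $b^+-g$.*

*Proof.* For every $b$ in the interval, $F$ contains a point with $c^1d=b$. So the same multiplier $\lambda_1$ remains optimal. Apply Theorem 2 and Lemma 6. ∎

**Example 2.** Every weighted poset arises from an instance with a positive objective. Take the nodes $\Pi\cup\{s,t\}$, and let $W=1+\max_v|w(v)|$. Add the following arcs, with costs $(c^1,c^2)$:

- $(s,v)$ with costs $(W,W)$, for each $v\in\Pi$;
- $(v,t)$ with costs $(W+w(v),\,W-w(v))$, for each $v\in\Pi$;
- $(v,u)$ with costs $(0,1)$, whenever $u<v$.

For $b=W|\Pi|+\beta$ with $\mu<\beta<\nu$, the multiplier $\lambda_1=1$ is optimal. The family $\mathcal M$ consists of the cuts $\{s\}\cup I$ with $I$ an ideal, and such a cut has $c^1$-cost $W|\Pi|+w(I)$.

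For a first instance, take elements $z,m_1,m_2,m_3$ of weight $-1$ and $u_1,u_2,u_3$ of weight $1$, with $z<u_i$ and $m_i<u_i$. Here $\mu=-4$ and $\nu=0$. The only heavy block is $\{z,u_1,u_2,u_3\}$, and its only step goes from weight $-3$ to weight $-1$. Thus $-3$ and $-1$ are clean and $-2$ is not, so the bound in Corollary 1 is attained. At $-3$ only condition (a) holds. Negation gives an instance where only (b) holds.

For a second instance, place an element of weight $-2$ below four incomparable elements of weight $1$. Then $0$ is clean, and only (c) holds. So none of the three cases can be omitted.

## 4 Complexity of detecting critical chains

**Theorem 3.** *For $k=2$ and positive $c^2$, one can decide in polynomial time whether (1) has a fractional optimal basic solution, and find one if it exists.*

There may be exponentially many steps. The results of Section 3 reduce the problem to testing numbers next to $\mu$ or $\nu$, which we handle first.

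**Lemma 7.** *For $a\in\{1,2\}$, one can decide in polynomial time whether $\mu+a$ is clean.*

*Proof.* Add a least element $\bot$ and a greatest element $\top$ to $\Pi$, and fix $x_\bot=1$ and $x_\top=0$. Then $O(\Pi)$ is described by the totally unimodular system $x_u-x_v\ge0$ for $u<v$. An integral optimal dual solution for $\min wx$ can be found in polynomial time. It consists of integers $y_{uv}\ge0$ satisfying the identity

$$wx-\mu=\sum_{u<v}y_{uv}(x_u-x_v).$$

Call a pair $(u,v)$ *marked* if $y_{uv}>0$. In this proof, every ideal is understood to contain $\bot$ and not $\top$. An ideal *splits* $(u,v)$ if it contains $u$ and not $v$. Thus $w(I)-\mu$ is the total $y$-value of the marked pairs split by $I$.

By reversal, it suffices to search for a step $I\subsetneq J$ with $w(I)<\mu+a<w(J)$. Suppose one exists. Let $S$ be the set of marked pairs split by $I$, so that $|S|\le a-1$. Choose a set $T$ of at most $a+1$ marked pairs split by $J$, with $y(T)\ge a+1$.

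Let $I_S$ be the smallest ideal that contains the lower members of the pairs in $S$ and splits no marked pair outside $S$. It is found by a closure computation. Since $I$ has both properties, $I_S\subseteq I$. Also $w(I_S)\le\mu+y(S)=w(I)$.

Let $J_T$ be the largest ideal that avoids the upper members of the pairs in $T$. Then $J\subseteq J_T$. Let $K$ be the component of $J_T\setminus I_S$ that contains $J\setminus I$.

The ideal $I_S\cup K$ splits every pair $(u,v)\in T$. Indeed, it does not contain $v$. If $u\in J\setminus I$, then $u\in K$. If $u\in I$, then $(u,v)\in S$, and so $u\in I_S$. Hence the step $I_S\subsetneq I_S\cup K$ straddles $\mu+a$.

The algorithm enumerates the polynomially many choices of $S$ and $T$. It discards those for which $I_S$ does not exist or is not contained in $J_T$. For the others, it tests every component of $J_T\setminus I_S$. ∎

**Lemma 8.** *Given a poset with arbitrary integer weights, one can decide in polynomial time whether some block $K$ has $|w(K)|\ge2$.*

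*Proof.* If all weights vanish, the answer is no. If their greatest common divisor exceeds $1$, some singleton is such a block. In the remaining case, we claim that a heavy block exists if and only if $\mu+1$ or $\mu+2$ is not clean. Lemma 7 then applies.

A step that straddles an integer is heavy. Conversely, suppose that a heavy block, and hence a heavy step, exists. If $\nu\le\mu+3$, this step straddles $\mu+1$ or $\mu+2$. If $\nu\ge\mu+4$, these two numbers cannot both be clean, by Lemma 6. ∎

*Proof of Theorem 3.* Compute $\lambda_1$, $\Pi$, $b^-$ and $b^+$ by linear programming and Lemma 2. If $b\notin(b^-,b^+)$, the answer is no. Otherwise compute $w$ and $\beta$. If $\beta$ is not an integer, the answer is yes. The cases $\beta=\mu+1$ and $\beta=\nu-1$ are settled by Lemma 7 and negation. It remains to test condition (c) of Proposition 1.

Define

$$
\begin{aligned}
\mathcal Y&=\{Y:\ w(Y)\ne\beta,\text{ and }Y=\emptyset\text{ or }Y={\downarrow}u\text{ for some }u\in\Pi\},\\
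\mathcal Z&=\{Z:\ w(Z)\ne\beta,\text{ and }Z=\Pi\text{ or }Z=\Pi\setminus{\uparrow}v\text{ for some }v\in\Pi\}.
\end{aligned}
$$

Every ideal $I$ with $w(I)\ne\beta$ contains a member of $\mathcal Y$. If $\beta\ne0$, take $\emptyset$. If $\beta=0$, take ${\downarrow}u$, where $u$ is minimal among the elements of $I$ of nonzero weight. By reversal, $I$ is also contained in a member of $\mathcal Z$.

Hence (c) fails exactly when $Z\setminus Y$ contains a heavy block for some $Y\in\mathcal Y$ and $Z\in\mathcal Z$. The set $Z\setminus Y$ is convex, so its blocks are the blocks of $\Pi$ that it contains. Thus at most $(|\Pi|+1)^2$ applications of Lemma 8 decide (c).

Suppose now that a straddling edge exists. If $\dim O(\Pi)\ge2$, some facet contains one. There are $O(|\Pi|^2)$ facets. Each is the order polytope of a poset obtained by deleting a minimal or maximal element or by contracting a cover relation [14]. On each facet, $wx$ is again an affine function with integer coefficients, so the test above applies after rescaling.

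We find a facet that contains a straddling edge and repeat until only an edge is left. Its intersection with $wx=\beta$ gives the required solution. ∎

The next result shows that Theorem 3 does not extend in three natural directions unless $\mathrm P=\mathrm{NP}$. Part (i) sharpens [1, Theorem 2].

**Theorem 4.** *Deciding whether (1) has a fractional minimal optimal basic solution is NP-complete in each of the following cases:*

*(i) $k=2$, $c^2=0$, $b_1=1$, and only one arc has nonzero $c^1$-cost;*

*(ii) $k$ is part of the input, $c^k\equiv1$, and $G$ consists of internally disjoint $s$–$t$ paths of length two.*

*Moreover, (iii) for $k=2$ and positive $c^2$, it is NP-complete to decide whether at least one optimal solution of (1) is integral.*

*Proof.* Membership in NP follows from Theorem 1 for (i) and (ii). For (iii), a cut is a certificate.

(i) Given four distinct nodes $s,u,v,t$ of a digraph, it is NP-complete to decide whether there are node-disjoint $s$–$u$ and $v$–$t$ paths [5]. After adding the arc $e=(u,v)$, this asks whether $e$ lies on an $s$–$t$ path. Delete the nodes that are not reachable from $s$ or cannot reach $t$. We may assume that $e$ survives, since otherwise the answer is no. Put $c^1_e=2$, and give the other arcs cost $0$. The cut $\{s\}$ is feasible.

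If $e$ lies on no $s$–$t$ path, then $d_e=0$ in every minimal solution, by Lemma 1. The budget is slack at these solutions, so by Theorem 1 none of them is both fractional and basic.

Suppose that $e$ lies on an $s$–$t$ path $R$. Minimize the sum of the variables of the arcs of $R$ other than $e$. Since $d_e\le\frac12$, the optimum is at least $\frac12$. This value is attained by putting $\frac12$ on $e$ and on the first arc of $R$, $0$ on the rest of $R$, and $1$ elsewhere. A vertex of this optimal face that minimizes $\sum_{a\in A}d_a$ is minimal and fractional. It is optimal for $c^2=0$.

(ii) For a $0/1$ matrix $B$, deciding whether $\{x\ge0:Bx\ge\mathbf 1\}$ is integral is coNP-complete [4]. We may assume that $B$ has no zero row. This polyhedron is integral if and only if its intersection with the unit cube is integral (see [3]).

Create a path $s,v,t$ for each column $v$. For each row $h$, put $c^h_{sv}=B_{hv}$, $c^h_{vt}=0$ and $b_h=\sum_vB_{hv}-1$. With $c^k\equiv1$, the optimal face is given by

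$$d_{sv}=1-p_v,\qquad d_{vt}=p_v,\qquad 0\le p\le1,\qquad Bp\ge\mathbf 1.$$

All its points are minimal, and the claim follows.

(iii) Apply Example 2 to an antichain with positive weights. An integral optimal solution exists exactly when some subset has weight $\beta$. This is the Subset Sum problem. ∎

## 5 Conclusion

We have described the fractional minimal optimal basic solutions of the BMCP relaxation for each objective and any number of budgets. For one budget and a positive objective, we have classified the instances without such a solution and shown that they can be recognized in polynomial time.

The complexity of recognition remains open for a positive objective and a fixed number of budgets greater than one. The construction in Lemma 2 still applies there. The question thus reduces to testing the integrality of an order polytope intersected with a fixed number of linear constraints.
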